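# Statistical and Computational Limits of Collusion-Proof Collaborative Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ agents who pay to sample from a $d$-dimensional normal distribution and exchange data through a one-round mechanism without money. Existing mechanisms stop a single agent from under-collecting or fabricating. But data can be copied. A group can collect one small dataset, expand it into plausible submissions for all its members, and share whatever any of them gets back. We ask how large a group can be deterred.

Call a mechanism $(k,\varepsilon)$-collusion-proof if no coalition of at most $k$ agents can gain more than an $\varepsilon$ fraction of its collection cost, in expectation over a normal prior. Assuming that the socially optimal sample size per agent is large ($15m$ suffices), we prove three results.

1. If $k\le m/36$, $1/m\le\varepsilon\le 1/2$ and $d\gtrsim\varepsilon^{-2}k\log m$, there is a $(k,\varepsilon)$-collusion-proof mechanism that is exactly Nash incentive compatible, individually rational, and within a factor $1+\varepsilon$ of the minimum social penalty. A variant runs in polynomial time if $d\gtrsim\varepsilon^{-2}k^2\log m$.
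2. For fixed $\gamma>0$, $2\le k\le m^{1/2-\gamma}$, and $\varepsilon$ between $m^{-\gamma/20}$ and a small constant, the dimension $\varepsilon^{-2}k\log m$ is necessary up to a constant factor. Below it, every $(k,\varepsilon)$-collusion-proof mechanism loses a factor polynomial in $m$.
3. For $k=\lfloor m^\alpha\rfloor$ with $0<\alpha<1/3$ and $d\le k^{2-\gamma}$, the planted clique conjecture implies a polynomial loss for all polynomial-time mechanisms with polynomially small $\varepsilon$. Its bipartite version implies this for a small constant $\varepsilon$.

## 1 Introduction

Data sharing is attractive because a dataset, once paid for, can be copied at no cost. It is fragile because a participant would rather receive data than collect it, and can disguise a lack of effort by fabricating. Chen, Zhu and Kandasamy [9] showed how to overcome this in normal mean estimation. Their mechanism compares each submission with the others and degrades what it returns to an agent whose data looks wrong. Honest collection is then a Nash equilibrium, and the social penalty is at most twice the minimum.

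Free copying is also available to the agents. Suppose $k$ of them are each asked for $n$ samples. They can collect fewer than $kn$ samples between them, compute the mean, and generate $kn$ synthetic points around it. For large $k$, each submission looks almost honest on its own. The only trace is a faint error common to all $k$ submissions, and the mechanism does not know which $k$ to examine.

In this work we show that the size of the coalitions a mechanism can deter is governed by the dimension of the problem. In the parameter ranges stated below, it is about $d/\log m$ for unrestricted mechanisms. Under standard hardness conjectures, it is only about $\sqrt d$ for polynomial-time mechanisms.

**Contributions.** (i) In §2 we add coalitions to the model of [9]. (ii) In §3 we design a nearly efficient collusion-proof mechanism. (iii) In §4 we prove statistical and computational hardness results.

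### 1.1 Summary of main results

**Mechanism.** Our mechanism certifies that no small set of submissions has an unusually large common error, and releases the pooled mean only if this succeeds. Theorem 1 shows that it is incentive compatible, nearly efficient and collusion-proof. Checking all sets requires $d\gtrsim\varepsilon^{-2}k\log m$. Checking pairs requires $d\gtrsim\varepsilon^{-2}k^2\log m$.

**Hardness.** Theorem 2 shows that the first requirement is tight for $2\le k\le m^{1/2-\gamma}$ and small $\varepsilon\ge m^{-\gamma/20}$. It covers arbitrary allocations, unequal workloads and untruthful recommended strategies. In particular, for the scalar problem of [9], deterring even pairs to within a small constant $\varepsilon$ forces a polynomial loss.

Theorem 3 shows, under planted clique conjectures and for $k=\lfloor m^\alpha\rfloor$ with $\alpha<1/3$, that polynomial-time mechanisms cannot improve the exponent in $k^2$. Hence for $k^{1+\gamma}\le d\le k^{2-\gamma}$, nearly efficient collusion-proof mechanisms exist but none runs in polynomial time. Estimation alone only requires an average, so this hardness comes entirely from the incentives.

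**Proof techniques.** A coalition's common error is a sparse spike in the covariance between agents, with the $d$ coordinates acting as samples. Detecting it is therefore sparse principal component analysis (PCA).

Lower bounds for detection are not enough, however. Withholding the pool multiplies an agent's error by about $m$, so a mechanism might deter a coalition that it catches with only polynomially small probability. We must show that the spike changes the expected loss by a *factor* close to one, even if that loss is carried by rare events. We do this with high moments of a likelihood ratio in Theorem 2, and with hypercontractivity and subsampling in Theorem 3.

### 1.2 Related work

**Data sharing.** The model is due to [9]. We also take two ideas from that work: revealing the reference value used in the cross-check, so that the agent's posterior stays normal, and proving incentive compatibility through a sequence of normal priors. Later work treats unequal costs [10] and general distributions [11]. Cai et al. [8] use payments, and Karimireddy et al. [17] assume honest reports. The incentive guarantees in these papers concern one agent at a time.

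Our collusion requirement is an approximate form of $k$-resilience [1]. Collusion has also been studied in peer prediction with payments [16]. The fabrication in our lower bounds is a form of sample amplification [3].

**Sparse PCA.** The detection thresholds $k\log m$ and $k^2$, and their connection to planted clique, are due to Berthet and Rigollet [4, 5]. Our map from graphs to spiked Gaussian data follows Ma and Wu [18] and Brennan, Bresler and Huleihel [7]. The bipartite conjecture is stated in [6]. Subsampling has been used to amplify planted clique hardness by Hirahara and Shimizu [14].

**Hardness in economics.** Planted problems give hardness results for financial derivatives [2] and signaling [13]. Papadimitriou, Schapira and Singer [20] exhibit a conflict between truthfulness and tractability for public projects. We know of no earlier dimension threshold or computational gap for collusion in data sharing.

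## 2 Problem Setup

There are $m$ agents. Each can draw samples from $\mathcal N(\mu,\sigma^2I_d)$ at cost $c$ per sample. Only $\mu\in\mathbb R^d$ is unknown.

**Mechanisms and strategies.** A mechanism $M$ is a possibly randomized map from the $m$ submitted datasets to allocations $A_1,\dots,A_m$, which may lie in any space. A strategy $s_i=(n_i,f_i,h_i)$ consists of:

- the size $n_i\in\mathbb N$ of the collected dataset $X_i$;
- a submission $Y_i=f_i(X_i)$;
- an estimate $h_i(X_i,Y_i,A_i)$.

The maps $f_i,h_i$ may use private randomness. The designer publishes $M$ and a recommended profile $s^\star$.

**Penalties.** Agent $i$'s penalty is
$$p_i(M,s)=\sup_\mu\mathbb E_\mu\|h_i-\mu\|^2+cn_i .$$
The social penalty $\sum_ip_i$ is minimized by pooling $n_0=\sigma\sqrt{d/(cm)}$ samples per agent. As in [9], we treat $n_0$ as an integer. Let $\mathrm{PR}(M,s^\star)$ be the social penalty at $s^\star$ divided by this minimum.

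We rescale the data and the cost so that $\sigma^2=n_0$. Then the mean of $n_0$ samples has covariance $I_d$, we have $cn_0=d/m$, and the minimum social penalty is $2d$.

**Coalitions.** A coalition $S$ collects any number $n_S$ of samples and chooses all its members' submissions as a randomized function of them. It then sees all its members' allocations and forms an estimate $h_S$, which every member uses.

Fix a prior $\Lambda=\mathcal N(0,\ell^2I_d)$ with any $\ell\ge\sigma$. When the other agents follow $s^\star$, the coalition's total penalty is
$$q_S=|S|\,\mathbb E_{\mu\sim\Lambda}\mathbb E_\mu\|h_S-\mu\|^2+cn_S .$$
Let $e_i$ be agent $i$'s expected squared error under $\Lambda$ when everyone follows $s^\star$.

**Desiderata.** Besides a small $\mathrm{PR}$, we ask for the following.

1. *Nash incentive compatibility (NIC):* $s^\star$ is a Nash equilibrium for the penalties $p_i$.
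2. *Individual rationality (IR):* at $s^\star$, no agent does worse than she could alone.
3. *$(k,\varepsilon)$-collusion-proofness:* for every $S$ with $|S|\le k$ and every joint strategy,
$$q_S\ \ge\ \sum_{i\in S}\big(e_i+(1-\varepsilon)\,cn_i^\star\big).\tag{1}$$

We average over $\mu$ in (1) because a supremum gives weak protection. A deviation that pays off for nearly all $\mu$ would count as unprofitable as soon as the mechanism punished it in one remote region of $\mathbb R^d$.

Our mechanism has constant risk at $s^\star$, so it satisfies the supremum version of (1) as well. Our hardness results are for (1) as stated. They extend to the supremum version when shifting all collected data shifts all recommended estimates equally, since the risks in their proofs then do not depend on $\mu$.

**Standard facts.** For $0<x\le1$,
$$\mathbb P\big(\chi^2_d\ge(1+x)d\big)\le e^{-x^2d/8},\qquad \mathbb P\big(\chi^2_d\le(1-x)d\big)\le e^{-x^2d/4}.\tag{2}$$
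An $a\times b$ standard normal matrix has operator norm at least $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$ [12]. By Anderson's inequality, among balls of a given radius, a spherical normal law gives the most mass to the one centered at its mean. Logarithms are natural.

## 3 Method and Results

Let $\tau=\varepsilon/15$, $z=(m-1)/m$ and $v=1+1/z$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/(m-1)$ be the centering matrix of order $m-1$.

A *certifier* is a test on symmetric matrices $E$ of this order that accepts only if
$$\mathbf 1_T^\top E\,\mathbf 1_T\le\tau|T|\qquad\text{for all }|T|\le k.\tag{3}$$
We use three certifiers. Each comes with a quantity $d_0$ that sets the dimension it needs.

| Certifier | Accepts when | $d_0$ |
|---|---|---|
| Exhaustive | (3) holds | $k\log m$ |
| Pairwise | all entries of $E$ lie in $[-\tau/k,\tau/k]$ | $k^2\log m$ |
| Spectral | $E\preceq\tau I$ | $m$ |

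**Algorithm 1 (certify, then release).**

1. For each $j$, let $w_j$ be the mean of $Y_j$, and let $y_j$ be the mean of its first $n_0$ points. Set both to $0$ if $|Y_j|<n_0$.
2. Draw one vector $\xi\sim\mathcal N(0,I_d)$.
3. For each agent $i$, compute
$$O_i=\frac1{m-1}\sum_{j\ne i}y_j,\qquad V_i=O_i+\xi,\qquad u_i=w_i-V_i,\qquad r_{ij}=y_j-O_i\quad(j\neq i).$$
4. Agent $i$ *passes* if all of the following hold:
   - (a) $\|u_i\|^2\le(1-\tau)vd$;
   - (b) $\langle u_i,r_{ij}\rangle\le\tau d$ for all $j\ne i$;
   - (c) the certifier accepts $E=\frac1d\big(\langle r_{ij},r_{il}\rangle\big)_{j,l\ne i}-\Pi$.
5. Return $A_i=(V_i,O_i)$ if she passes, and $A_i=V_i$ otherwise.

**Recommended strategies.** Let $g(u)$ be the probability that agent $i$ passes when $u_i$ is fixed at $u$ and the residuals $r_{ij}$ come from independent $y_j\sim\mathcal N(\mu,I_d)$. For $x>0$, let $U_x\sim\mathcal N(0,(1/x+1/z)I_d)$ and define
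$$\pi(x)=\mathbb E\,g(U_x),\qquad F(x)=\frac{d\,\pi(x)}{x+m-1}+\frac{d\,(1-\pi(x))}{x+z}.$$
With $\pi(0)=0$, the function $F$ is continuous on $[0,\infty)$.

Let $n^\star$ minimize $F(n/n_0)+cn$ over $n\in\mathbb N$, and let $x=n^\star/n_0$. Each agent should collect $n^\star$ samples, submit them unchanged, and estimate $\mu$ by
$$\frac{xw_i+(m-1)O_i}{x+m-1}\ \text{ if she passes},\qquad\frac{xw_i+zV_i}{x+z}\ \text{ otherwise}.\tag{4}$$

**Design choices.** Condition (a) is slightly too strict for an agent with $n_0$ samples, which forces $n^\star>n_0$. Only an agent's first $n_0$ points affect the others, so their best responses do not depend on $n^\star$. Condition (c) ignores agent $i$'s own submission, so any of the three certifiers can be used without giving her a reason to misreport. Condition (b) links her submission to the certified ones.

**Theorem 1.** *Let $1\le k\le m/36$, $1/m\le\varepsilon\le1/2$ and $n_0\ge15/\varepsilon$. Run Algorithm 1 with one of the three certifiers, and suppose $d\ge48\,\tau^{-2}d_0$. Then it is (i) NIC and IR, (ii) nearly efficient, with $\mathrm{PR}\le1+\varepsilon$, and (iii) $(k,\varepsilon)$-collusion-proof. With the pairwise or spectral certifier it runs in polynomial time.*

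### 3.1 Proof of Theorem 1

The running time is clear. Throughout, $m\ge36$, $\tau\le1/30$ and $\tau^2d\ge48\log m$.

**Step 1: Honest data is certified with probability at least $1-m^{-3}$.** Suppose the $y_j$, $j\ne i$, are independent $\mathcal N(\mu,I_d)$. Then the residuals are the rows of $\Pi G$ for a standard normal matrix $G$. They are independent of $O_i$, and $E=\Pi(GG^\top/d-I)\Pi$.

*Exhaustive.* The variable $\|\sum_{j\in T}r_{ij}\|^2$ is $\chi_d^2$ multiplied by $\mathbf 1_T^\top\Pi\mathbf 1_T\le|T|$. By (2), the rejection probability is at most $m^ke^{-\tau^2d/8}\le m^{-5}$.

*Pairwise.* Write $4\langle r_{ij},r_{il}\rangle=\|r_{ij}+r_{il}\|^2-\|r_{ij}-r_{il}\|^2$. The two terms are multiples of $\chi^2_d$ variables, with coefficients summing to at most $4$. The rejection probability is therefore at most $4m^2e^{-\tau^2d/(8k^2)}\le m^{-3}$.

*Spectral.* With probability at least $1-e^{-m/2}$ we have $\|G\|\le\sqrt d+2\sqrt m$. Then $E\preceq5\sqrt{m/d}\,I\preceq\tau I$.

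**Step 2: The recommended sample size.** We show that
$$n^\star>n_0\qquad\text{and}\qquad F(n^\star/n_0)+cn^\star\le(2+7\tau)\,d/m.\tag{5}$$

Take $n=\lceil(1+5\tau)n_0\rceil$, so that $x=n/n_0\in[1+5\tau,1+6\tau]$. The coordinates of $U_x$ have variance $v-(1-1/x)\le(1-2\tau)v$. By (2), condition (a) fails with probability at most $m^{-6}$.

When (a) holds, $\|u_i\|^2\le3d$. Each inequality in (b) then fails with probability at most $e^{-\tau^2d/6}\le m^{-8}$. With Step 1 this gives $1-\pi(x)\le2m^{-3}$, and hence
$$F(x)+cn\le\frac dm+\frac{2d}{m^3}+(1+6\tau)\frac dm\le(2+7\tau)\frac dm .$$

If instead $x\le1$, the variance is at least $v$. Then (a) and (2) give $\pi(x)\le1/2$, so $F(x)\ge d/4>(2+7\tau)d/m$. This proves (5). In particular, agents who follow $s^\star$ supply independent $y_j\sim\mathcal N(\mu,I_d)$.

**Step 3: NIC, IR and efficiency.** Suppose the others follow $s^\star$, and first let agent $i$ follow it too.

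The error of the first estimate in (4) is independent of $(w_i-O_i,\xi,(r_{ij})_j)$. The error of the second is independent of $(w_i-V_i,(r_{ij})_j)$. In both cases this holds because the variables are jointly normal and uncorrelated. Either collection determines whether she passes. So her risk equals $F(n^\star/n_0)$ for every $\mu$, and (5) gives (ii).

Now let her use any strategy $(n_i,f_i,h_i)$. Draw $\mu\sim\mathcal N(0,\lambda^{-1}I_d)$ and put $J=n_i/n_0+\lambda$. Given her data and private randomness, $w_i$ is fixed, $V_i$ is normal with covariance $(1/J+1/z)I_d$, and the residuals are independent of $V_i$.

The function $g$ is radial, because the tests involve only inner products and the law of the residuals is rotation invariant. It is nonincreasing in $\|u\|$, because for fixed residuals the set of passing $u$ is either empty or a convex set containing $0$. Applying Anderson's inequality to the level sets of $g$ shows that she passes with probability at most $\pi(J)$.

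Condition also on $V_i$ and the residuals. This determines whether she passes, and the posterior of $\mu$ is normal with precision $J+z$. Conditioning further on $O_i$ raises the precision to $J+m-1$. Her Bayes risk is therefore at least
$$\frac{d\,\mathbb P(\text{pass})}{J+m-1}+\frac{d\,\mathbb P(\text{fail})}{J+z}\ \ge\ F(J).$$
Letting $\lambda\to0$ shows that her penalty is at least $F(n_i/n_0)+cn_i$. The definition of $n^\star$ now gives NIC. IR follows, since she could ignore her allocation.

**Step 4: Collusion-proofness.** Let $|S|=s\le k$. By (5), the right side of (1) is at most $(2+7\tau-15\tau)sd/m$. It suffices to show that
$$q_S\ge(2-8\tau)\,sd/m .\tag{6}$$
Let $J=n_S/n_0+\ell^{-2}$ be the coalition's posterior precision after sampling. Note that $\ell^{-2}\le1/n_0\le\tau$.

*Case 1: $J\ge(1-7\tau)s$.* Even if the coalition learned every outside $y_j$, we would have
$$q_S\ge d\Big(\frac s{m-s+J}+\frac{J-\tau}m\Big).$$
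The right side increases in $J$, because $(m-s)^2\ge sm$. Evaluating it at $J=(1-7\tau)s$ gives (6).

*Case 2: $J<(1-7\tau)s$.* We show that all members are likely to fail. Let $O_S$ be the mean of the $y_j$ with $j\notin S$. Put $\kappa=m/(m-s)\le36/35$ and $v_s=1+\kappa s$. For $i\in S$, substituting the definitions gives
$$u_i+\kappa\sum_{j\in S\setminus i}r_{ij}\ =\ w_i+\sum_{j\in S\setminus i}y_j-(sO_S+\xi).\tag{7}$$
If $i$ passes, then by (a), (b) and (3), the squared norm of the left side is at most
$$d\Big[v+2\kappa(s-1)\tau+\kappa^2\Big(\frac{(s-1)(m-s)}{m-1}+\tau(s-1)\Big)\Big]\le(v_s+4\tau s)\,d .$$

Given the coalition's data and randomness, the right side of (7) is spherical normal. Its coordinates have variance
$$\frac{s^2}J+\frac{s^2}{m-s}+1=v_s+s\Big(\frac sJ-1\Big)\ge v_s+7\tau s .$$
Since $v_s+7\tau s\le3s$, we have $(v_s+4\tau s)/(v_s+7\tau s)\le1-\tau$. By Anderson's inequality and (2), each member passes with probability at most $m^{-12}$. So all members fail with probability at least $3/4$.

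Every $V_i$ with $i\in S$ is a function of the coalition's submissions and of $V=\frac{m-s}{m-1}O_S+\xi$. Let $h_0$ be the estimate the coalition would use if all members failed. It depends only on the coalition's data, its randomness and $V$.

Observing $V$ adds at most $1$ to the posterior precision, which therefore stays at most $2s$. Hence
$$\mathbb P\big(\|h_0-\mu\|^2\le d/(4s)\big)\le\mathbb P(\chi_d^2\le d/2)\le1/4 .$$
With probability at least $1/2$, all members fail and their squared error exceeds $d/(4s)$. So $q_S\ge d/8$, which implies (6). ∎

## 4 Hardness Results

Neither result below assumes NIC, symmetry or truthful reporting.

**Theorem 2 (statistical limit).** *For each $\gamma\in(0,1/2)$ there is a constant $C_\gamma$ such that the following holds for all sufficiently large $m$. Suppose $n_0\ge m$,*
$$2\le k\le m^{1/2-\gamma},\qquad m^{-\gamma/20}\le\varepsilon\le\frac1{C_\gamma},\qquad d\le\frac{k\log m}{C_\gamma\,\varepsilon^2}.$$
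*Then every $(k,\varepsilon)$-collusion-proof pair $(M,s^\star)$ has $\mathrm{PR}(M,s^\star)>m^{\gamma/20}$.*

For example, take $\gamma=2/5$, $k=2$, $d=1$ and $\varepsilon=1/C_\gamma$. Deterring pairs in the scalar problem then costs a factor of more than $m^{1/50}$.

**Computational model.** Algorithms are randomized and may be non-uniform. As is usual for reductions to Gaussian problems, basic operations on real numbers have unit cost: arithmetic, comparisons, square roots, exponentials, and uniform or normal draws. A family $(M,s^\star)$ indexed by $m$ is *polynomial-time* if $M$ and all $f_i^\star,h_i^\star$ are.

The following conjectures are understood in the same model. "Distinguish" means that both error probabilities tend to zero.

- **Planted clique (PC).** For every fixed $a\in(0,1/2)$, no polynomial-time algorithm distinguishes $G(N,1/2)$ from the same graph with a clique planted on $\lfloor N^a\rfloor$ random vertices.
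- **Bipartite planted clique (BPC)** [6]. If $N_1,N_2$ are polynomially related and $K_j\le N_j^{1/2-\Omega(1)}$ for $j=1,2$, no polynomial-time algorithm distinguishes a uniformly random $N_1\times N_2$ bipartite graph from one with a randomly planted $K_1\times K_2$ biclique.

**Theorem 3 (computational limit).** *Fix $\alpha\in(0,1/3)$ and $\gamma\in(0,1)$, and let $\delta=\min\{\alpha\gamma/20,\,(1-3\alpha)/4\}$. Consider instances indexed by $m$ with $k=\lfloor m^\alpha\rfloor$, $d\le k^{2-\gamma}$ and $m\le n_0\le m^{O(1)}$. In either of the following cases, no polynomial-time family is $(k,\varepsilon)$-collusion-proof with $\mathrm{PR}\le m^\delta$ for all large $m$:*

*(i) PC holds, and $\varepsilon=m^{-\delta'}$ for some constant $\delta'>0$;*

*(ii) BPC holds, and $\varepsilon=\alpha\gamma/6400$.*

If also $d\ge k^{1+\gamma}$, the exhaustive certifier achieves $\varepsilon=k^{-\gamma/3}$ and $\mathrm{PR}\le1+\varepsilon$ on these same instances for large $m$. This is the gap described in §1.1.

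### 4.1 From mechanisms to tests

Consider matrices whose rows are indexed by a set $H$. Under $P_0$, the entries are independent standard normals. Under $P_{T,\theta}$, for $T\subseteq H$, the columns are independent with law
$$\mathcal N\big(0,\ I+\tfrac\theta{|T|}\mathbf 1_T\mathbf 1_T^\top\big).$$
We write $\mathbb E_0$ and $\mathbb E_{T,\theta}$ for the corresponding expectations.

**Lemma 4.** *Let $m$ be large, $n_0\ge m$, $2\le k\le\sqrt m$, $1\le\rho\le m^{1/10}$ and $m^{-1/10}\le\varepsilon\le1/32$. Suppose $(M,s^\star)$ is $(k,\varepsilon)$-collusion-proof with $\mathrm{PR}\le\rho$. Then there are a set $H$ of at least $\sqrt{mk}/(220\rho\log m)$ agents and a randomized function $\psi:\mathbb R^{H\times d}\to[1,m^7]$ such that*
$$\mathbb E_{T,\theta}\,\psi\ \ge\ (1+\eta)\,\mathbb E_0\psi,\qquad\eta=\frac\varepsilon{49\rho^2},\tag{8}$$
*for all $T\subseteq H$ with $1\le|T|\le k-1$ and all $\theta\in[32\varepsilon,1]$. Evaluating $\psi$ takes one simulation of $(M,s^\star)$ on at most $2\rho mn_0$ samples.*

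*Proof.* Write $n_i=n_i^\star$ and $n_{\rm tot}=\sum_in_i$.

**Step 1: Many agents have similar workloads.** We have $\sum_i(e_i+cn_i)\le2\rho d$. No estimate beats the posterior mean of all the data, so $e_i\ge dn_0/(n_{\rm tot}+1)$. It follows that
$$mn_0/(3\rho)\le n_{\rm tot}\le2\rho mn_0 .$$

Discard the agents with $n_i<n_{\rm tot}/(4m)$ and the agents with $e_i>24\rho^2cn_i$. Each of these groups collects at most $n_{\rm tot}/4$ samples. For the second group, this is because its total cost is at most $d/(12\rho)\le cn_{\rm tot}/4$.

The remaining workloads fall into at most $3\log m$ dyadic ranges. Let $H_0$ be the agents in the range that holds the most data, and let $n$ be their smallest workload. Then for all $i\in H_0$,
$$n\le n_i<2n,\qquad e_i\le48\rho^2cn,\qquad n\ge\frac{n_0}{12\rho},\qquad n|H_0|\ge\frac{mn_0}{36\rho\log m}.$$

Let $s=\min\{k,|H_0|\}$. Any $s$ members of $H_0$ could ignore the mechanism and average $\lceil n_0\sqrt{sm}\rceil$ samples of their own. Their total penalty would be at most $3d\sqrt{s/m}$. By (1), $csn/2\le3d\sqrt{s/m}$, that is, $n\le6n_0\sqrt{m/s}$. Therefore
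$$|H_0|\ge\sqrt{ms}\,/\,(216\rho\log m).$$
If $s=|H_0|$, this gives $s\ge m/(216\rho\log m)^2>k$, which is impossible. So $s=k$.

Let $a$ be a member of $H_0$ with the smallest $e_i$, and put $H=H_0\setminus\{a\}$. This set has the required size.

**Step 2: The function $\psi$.** Given $Z\in\mathbb R^{H\times d}$, draw $\mu\sim\Lambda$. Draw all the recommended samples, conditioned on the first $n$ samples of each $i\in H$ having mean $\mu+\sqrt{n_0/n}\,Z_i$. Run $s^\star$ and $M$ on them. When $Z\sim P_0$, this is exactly honest play.

Let $\bar X_a$ be the mean of agent $a$'s first $n$ samples. Put $\zeta=\|\bar X_a-\mu\|$ and $R^2=m^6cn$. Let $\hat h$ be the projection of her estimate onto the ball of radius $R$ around $\bar X_a$. Define
$$\psi=1+\frac{\|\hat h-\mu\|^2\,\mathbf 1\{\zeta\le R\}}{cn}.$$
Then $1\le\psi\le1+4m^6\le m^7$. Projecting onto a ball that contains $\mu$ cannot increase the error, so
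$$\mathbb E_0\psi\le1+e_a/(cn)\le49\rho^2 .\tag{9}$$

The event $\zeta>R$ contributes little. Indeed, $\mathbb E\zeta^2=dn_0/n\le144\rho^2m\,cn\le m^2cn$, and $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. On that event $\|\hat h-\mu\|\le2\zeta$. So for every $Z$,
$$\mathbb E\big[\|\hat h-\mu\|^2\mathbf 1\{\zeta>R\}\big]\le4\,\mathbb E\zeta^4/R^2\le12\,cn/m^2 .\tag{10}$$

**Step 3: The deviation.** Let $t=|T|$, $S=T\cup\{a\}$ and $j=\lfloor\theta tn/2\rfloor$. Since $\theta tn\ge2$, we have $j\ge\theta tn/4\ge\theta|S|n/8$.

The coalition replaces the first $n$ samples of each member of $T$ as follows.

1. It collects $tn-j$ samples in place of these $tn$.
2. Since $1/(tn-j)\le(1+\theta)/(tn)$, it can add independent noise to their mean to obtain $\tilde X\sim\mathcal N\big(\mu,\frac{(1+\theta)n_0}{tn}I_d\big)$.
3. It draws $tn$ independent $\mathcal N(0,n_0I_d)$ vectors, centers them, and adds $\tilde X$ to each.

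The result has the law of $tn$ genuine samples plus one common, independent shift with law $\mathcal N(0,\frac{\theta n_0}{tn}I_d)$. All other samples are collected honestly. Each member applies $f_i^\star$ to her resulting dataset, and all members use the estimate $\hat h$.

This is the experiment of Step 2 with $Z\sim P_{T,\theta}$. By (10),
$$q_S\le|S|\,cn\,\big(\mathbb E_{T,\theta}\psi-1+12/m^2\big)+c\sum_{i\in S}n_i-cj .$$
By (9) and the choice of $a$, every $i\in S$ has $e_i\ge cn(\mathbb E_0\psi-1)$. Substituting both bounds into (1) and using $n_i<2n$ gives
$$\mathbb E_{T,\theta}\psi-\mathbb E_0\psi\ \ge\ \theta/8-2\varepsilon-12/m^2\ \ge\ \varepsilon .$$
Together with (9), this proves (8). ∎

We will also use the following consequence of $1\le\psi\le m^7$. Under any law and for any $q\ge1$,
$$\|\psi\|_q\le m^{7(1-1/q)}\,\mathbb E\psi .\tag{11}$$

### 4.2 Proof of Theorem 2

Let $p=\lceil140/\gamma\rceil$ and $C_\gamma=8192\,p^2/\gamma$. Suppose that $\mathrm{PR}\le\rho:=m^{\gamma/20}$, and apply Lemma 4. Put $t=k-1$ and $\theta=32\varepsilon\le1/(2p)$. Note that $\eta\ge m^{-0.15\gamma}/49$.

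**Step 1: A random coalition.** Let $Q=\lfloor m^{\gamma/2}\rfloor$ and $b=\lceil\sqrt t\,m^{\gamma/4}\rceil$. Since $\sqrt m\ge km^\gamma$, for large $m$ we have
$$Qtb\le2k^{3/2}m^{3\gamma/4}\le|H| .$$
Choose $Q$ disjoint groups in $H$, each made of $t$ disjoint blocks of $b$ agents. To draw $T$, pick a uniformly random group, and then one uniformly random agent from each of its blocks.

The likelihood ratio of the resulting mixture with respect to $P_0$ is $L=\frac1Q\sum_{g=1}^QL_g$, where $L_g$ is the ratio given group $g$. Each $L_g$ depends only on the rows of its own group. So under $P_0$ the $L_g$ are i.i.d. with mean one.

**Step 2: Moments within a group.** Draw $T_1,\dots,T_p$ independently from one group. Let $A$ be the $p\times p$ matrix with zero diagonal and off-diagonal entries $A_{ll'}=|T_l\cap T_{l'}|/t$.

Under $P_{T,\theta}$, the data is a standard normal matrix plus $\sqrt{\theta/t}\,\mathbf 1_Tx^\top$, with $x\sim\mathcal N(0,I_d)$. Taking independent copies $x_1,\dots,x_p$ and integrating out the data gives
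$$\mathbb E_0L_1^p=\mathbb E\exp\Big(\theta\sum_{l<l'}A_{ll'}\langle x_l,x_{l'}\rangle\Big)=\mathbb E\det(I-\theta A)^{-d/2}.$$

We have $\|\theta A\|\le1/2$ and $\operatorname{tr}A=0$. Also $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. These facts, followed by convexity of the exponential, give
$$\mathbb E_0L_1^p\le\mathbb E\exp\Big(\theta^2d\sum_{l<l'}A_{ll'}^2\Big)\le\mathbb E\,e^{\omega B^2/t}.$$
Here $B\sim\mathrm{Bin}(t,1/b)$, and $\omega=\theta^2dp^2/(2t)\le(\gamma/8)\log m$ by the assumption on $d$.

The values $B\le\sqrt t$ contribute at most $e^\omega\le m^{\gamma/8}$. For $\sqrt t<j\le t$,
$$\mathbb P(B=j)\,e^{\omega j^2/t}\le\Big(\frac{e\,t\,e^\omega}{jb}\Big)^j\le\big(e\,m^{-\gamma/8}\big)^j .$$
These terms sum to at most $1$ for large $m$. Hence $\mathbb E_0L_1^p\le2m^{\gamma/8}$, and so $\|L_1\|_p\le2m^{\gamma/100}$.

**Step 3: Averaging over groups.** By the Marcinkiewicz–Zygmund inequality, an average of $Q$ i.i.d. centered variables has $L^p$ norm at most $O_p(Q^{-1/2})$ times that of one summand. So $\|L-1\|_p=O(m^{-0.24\gamma})$.

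Average (8) over $T$, and apply Hölder's inequality and (11):
$$\eta\,\mathbb E_0\psi\ \le\ \mathbb E_0[\psi(L-1)]\ \le\ m^{7/p}\,\|L-1\|_p\,\mathbb E_0\psi\ =\ O(m^{-0.19\gamma})\,\mathbb E_0\psi .$$
For large $m$, this contradicts $\eta\ge m^{-0.15\gamma}/49$. ∎

### 4.3 Proof of Theorem 3

Suppose such a family exists. In case (i) we may assume $\delta'\le\delta$, since increasing $\varepsilon$ weakens (1). Apply Lemma 4 with $\rho=m^\delta$. Then $\psi$ is computable in polynomial time, with $H$, $a$ and $n$ as advice, and
$$\eta\ge m^{-3\delta}/49\ge m^{-0.15\alpha\gamma}/49 .$$
Put $\beta=\alpha\gamma/200$.

**Step 1: Amplifying $\psi$ into a reliable test.** Let $Y$ be an $H\times D$ matrix with $k^{2-\gamma/2}\le D\le m$. We give a polynomial-time test that distinguishes $P_0$ from $P_{T,\theta_0}$, uniformly over
$$1\le|T|\le k-1,\qquad32\varepsilon/\beta\le\theta_0\le1 .\tag{12}$$

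Let $Y'$ consist of $d$ distinct columns of $Y$, chosen uniformly and placed in random order. Put $Z=\sqrt\beta\,Y'+\sqrt{1-\beta}\,G$, where $G$ is a fresh standard normal matrix. Define
$$\Phi(Y)=\mathbb E[\psi(Z)\mid Y].$$
If $Y\sim P_0$ then $Z\sim P_0$. If $Y\sim P_{T,\theta_0}$ then $Z\sim P_{T,\beta\theta_0}$. By (8), the mean of $\Phi$ is larger in the second case by a factor of at least $1+\eta$.

We bound the variance of $\Phi$ under either law, with $T$ fixed. It is a U-statistic of order $d$ in $D$ i.i.d. columns, with kernel $\tilde\psi(Y')=\mathbb E[\psi(Z)\mid Y']$. Hoeffding's variance bound [15] gives
$$\operatorname{Var}\Phi\le(d/D)\,\|\tilde\psi\|_2^2 .$$

Nelson's hypercontractive inequality [19] states that if $(Y',Z)$ is jointly normal with all squared canonical correlations at most $r$, then $\|\mathbb E[f(Z)\mid Y']\|_2\le\|f(Z)\|_{1+r}$. Here the squared correlations equal $\beta$, except in the spike direction, where they equal $\beta(1+\theta_0)/(1+\beta\theta_0)\le2\beta$. With (11), this gives
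$$\|\tilde\psi\|_2\le\|\psi\|_{1+2\beta}\le m^{14\beta}\,\mathbb E\Phi .$$
Consequently,
$$\frac{\sqrt{\operatorname{Var}\Phi}}{\mathbb E\Phi}\le k^{-\gamma/4}m^{0.07\alpha\gamma}=O(m^{-0.18\alpha\gamma})=o(\eta).$$

Estimate $\Phi(Y)$ by averaging $m^{16}$ independent evaluations of $\psi(Z)$. Given $Y$, this estimate has standard deviation at most $1/m=o(\eta)$. Report a spike if it exceeds $(1+\eta/2)\mathbb E_0\psi$, a number supplied as advice. By Chebyshev's inequality, both error probabilities tend to zero.

**Step 2: From graphs to spiked matrices.** This step follows [7, 18]. We are given an $N_1\times N_2$ matrix of bits, with $N_1\le|H|$ and $k^{2-\gamma/2}\le N_2\le m$. The bits are independent and fair, except that in the planted case they equal one on a block $T\times T'$.

Choose $0<\nu\le1/(10\sqrt{\log m})$. Let $\phi_\nu$ be the density of $\mathcal N(\nu,1)$, and let $\tilde\phi$ be $\phi_\nu$ conditioned on the set where $\phi_\nu\le\frac32\phi_0$. This set has $\phi_\nu$-probability at least $1-m^{-8}$, so $\tilde\phi\le2\phi_0$.

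Replace each one by a draw from $\tilde\phi$, and each zero by a draw from $2\phi_0-\tilde\phi$. Both can be sampled by rejection, with exponentially small failure probability. A fair bit becomes standard normal. Up to total variation $o(1)$, we obtain a matrix $W$ that is standard normal in the null case, and standard normal plus $\nu\mathbf 1_T\mathbf 1_{T'}^\top$ in the planted case.

Draw an $N_2\times N_2$ matrix $\Gamma$ with independent $\mathcal N(0,1/N_2)$ entries. With probability $1-o(1)$ we have $\|\Gamma\|<3$. On that event, compute a Cholesky factor $C$ with $C^\top C=I-\Gamma^\top\Gamma/9$ and set
$$Y=W\Gamma/3+G'C,$$
where $G'$ is a fresh standard normal matrix.

Given $\Gamma$, the matrix $Y$ is standard normal, plus $(\nu/3)\mathbf 1_T(\Gamma^\top\mathbf 1_{T'})^\top$ in the planted case. Moreover, $\Gamma^\top\mathbf 1_{T'}\sim\mathcal N(0,(|T'|/N_2)I)$. Pad $Y$ with standard normal rows until it has $|H|$ rows. Up to total variation $o(1)$, its law is $P_0$ or $P_{T,\theta_0}$, with $D=N_2$ columns and
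$$\theta_0=\frac{\nu^2|T||T'|}{9N_2}.$$

**Step 3: Choosing the parameters.** Since $3\delta<1-3\alpha$, the size $|H|\ge m^{(1+\alpha)/2-\delta-o(1)}$ is polynomially larger than $m^{2\alpha+\delta/2}$.

*Case (i).* Take a graph on $N$ vertices with clique size $K=\lfloor N^{\alpha/(2\alpha+\delta'/2)}\rfloor$. The exponent is below $1/2$. Put $m=\lceil K^{1/\alpha}\rceil$, so that $k=K$ and $N=\Theta(m^{2\alpha+\delta'/2})$.

Split the vertices into two halves and use the edges between them as the bits. In the planted case, with probability $1-o(1)$, both $|T|$ and $|T'|$ lie in $[k/3,2k/3]$. Taking $\nu=1/(10\sqrt{\log m})$ gives $\theta_0=\Theta(m^{-\delta'/2}/\log m)$, which satisfies (12) for large $m$. Steps 1 and 2 then contradict PC.

*Case (ii).* Take
$$N_1=\lceil m^{2\alpha+\delta/2}\rceil,\quad K_1=k-1,\qquad N_2=\lceil k^{2-\gamma/2}\rceil,\quad K_2=\lceil k^{1-3\gamma/8}\rceil .$$
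These parameters are covered by BPC. Since $K_1K_2/N_2=\Theta(k^{\gamma/8})$, we can choose an admissible $\nu$ with $\theta_0=1$. As $32\varepsilon/\beta=1$, condition (12) holds. Steps 1 and 2 then contradict BPC. ∎

## 5 Conclusion

When agents can copy data among themselves, dimension helps the mechanism designer, because each coordinate offers another look at a coalition's common error. In the ranges we studied, order $\varepsilon^{-2}k\log m$ coordinates are necessary and sufficient for nearly efficient, collusion-proof sharing. Under planted clique conjectures, polynomial-time mechanisms need roughly $k^2$.

Several questions remain open. Our hardness results concern one-round mechanisms with deterministic recommended sample sizes, as in [9]. They match Theorem 1 only for $k$ polynomially below $m^{1/2}$ in the statistical case, and below $m^{1/3}$ in the computational case. In addition, one malicious participant can make Algorithm 1 withhold the pool from all the others, and it would be useful to combine our guarantees with robustness to such agents.
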